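# Learning a Distance for Center-Based Clustering: Tight Bounds and a Threshold at Resilience Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashtiani and Ben-David showed that a representation for $k$-means can be learned from $\tilde O((k+p)/\epsilon^2)$ expert-clustered points. Here $p$ is a pseudo-dimension, and optimal clusterings are assumed unique with a cost gap $\eta$. They asked for an analogue for general distance functions. We answer this question for $k$-means with centers among the $n$ data points, with pseudo-dimension measured on pairs and the same kind of uniqueness assumption.

Their bound does not carry over. For $k,p\ge2$, small $\epsilon$ and $\eta/\epsilon$, and large $n$, the worst-case sample complexity at constant confidence is $\Theta(\min\{k,p\}\log n/\epsilon^2)$, even for metrics. For metrics resilient to all (not necessarily metric) perturbations by a factor $\alpha$, a bound independent of $n$ exists if and only if $\alpha>2$. For Euclidean distances, $\tilde O(k/\eta^2+p/\epsilon^2)$ points suffice, and the term $k/\eta^2$ is necessary.

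## 1 Motivation

The outcome of a clustering algorithm depends on the distance it is given, and choosing that distance takes domain knowledge. Ashtiani and Ben-David [1] proposed a protocol for obtaining this knowledge. An expert clusters a random sample, and a learner then selects a Euclidean embedding under which $k$-means agrees with the expert. The expert's workload does not grow with the data set, and it depends only logarithmically on the uniqueness gap.

Many distances, such as those on graphs or strings, come with no embedding. The closing question of [1] asks for results in which the learner selects the distance function itself. We divide it into three parts.

- Does bounded pseudo-dimension still give a sample size independent of the size of the data set?
- If not, how stable must the clusterings be to restore this?
- Is it enough that the distances be Euclidean?

The answers all turn on the role of the centers. Pseudo-dimension controls how distances vary on typical pairs of points. A center is a single point, however, and a class of small pseudo-dimension can hide a different set of good centers in each of its members.

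## 2 Background

**Learning a distance.** The closest work is [1]. Its proof covers the class of embeddings in $L_1$ and shows that nearby embeddings induce similar clusterings. This step fails for general distances. Other work bounds the sample complexity of learning kernels [2] or Mahalanobis metrics [3] for prediction, and of tuning a clustering algorithm from many instances [4]. Groisman et al. [5] prove stability results for $k$-means under converging metrics. None of these bounds the number of expert labels needed to choose among distances on one data set.

**Clustering under one known metric.** Union bounds over centers give sample sizes logarithmic in $n$, both for approximating the cost [6] and for learning the optimal labeling [7]. Ben-David [8] obtains guarantees on the cost that avoid this dependence. In our problem the logarithm cannot be removed.

**Perturbation resilience.** This notion is due to Bilu and Linial [9], and was applied to center-based clustering in [10]. The factor two is already important computationally. It suffices for polynomial-time algorithms [11], and below it there are hardness results for $k$-center [12] and for center-stable $k$-median [13]. Our hard metrics resemble the dominating-set instances used in those hardness proofs. The threshold we prove is statistical and makes no complexity assumption.

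## 3 The Model

We keep the protocol of [1], with distances in place of embeddings.

1. The learner knows a set $X$ of $n$ points and a class $\mathcal D$ of distance functions on $X$.
2. An expert reveals the restriction of a target $k$-clustering $C^*$ to a uniformly random subset of $\min\{m,n\}$ points.
3. The learner selects $d\in\mathcal D$.
4. All of $X$ is clustered optimally under $d$, with centers in $X$.

The question in [1] specifies neither the permitted centers nor the notion of capacity. We take centers in $X$ because a general distance supplies no other points. We measure capacity on pairs, as is done for kernels in [2].

## 4 Problem Formulation

### 4.1 Definitions

A *distance function* is a symmetric map $d:X\times X\to[0,1]$ that vanishes on the diagonal. It is a *metric* if it satisfies the triangle inequality; repeated points at distance zero are allowed. It is *Euclidean* if $d(x,y)=\|\psi(x)-\psi(y)\|$ for a map $\psi$ into a Euclidean space of any dimension.

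The pseudo-dimension $\operatorname{Pdim}(\mathcal D)$ is the largest number of pairs $e_i\in X\times X$ for which there are thresholds $r_i$ such that $(\mathbf 1[d(e_i)>r_i])_i$ takes every binary pattern as $d$ ranges over $\mathcal D$.

A *clustering* is a partition of $X$ into $k$ possibly empty parts, where $2\le k<n$. Define
$$\operatorname{COST}(d,C)=\frac1n\sum_{i=1}^k\min_{c\in X}\sum_{x\in C_i}d(x,c)^2,\qquad
\Delta(C,C')=1-\max_{\sigma}\frac1n\sum_{i=1}^k|C_i\cap C'_{\sigma(i)}|,$$
where $\sigma$ ranges over permutations of $[k]$. Thus $\Delta$ is the fraction of points misclassified under the best matching of clusters. It is half of the distance used in [1]. We write $C^d$ for the clustering of minimum cost.

The *sample complexity* $m_{\mathcal D}(\epsilon,\delta)$ is the least $m$ for which some learner, for every $C^*$, returns with probability at least $1-\delta$ a distance $\hat d$ satisfying
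$$\Delta(C^*,C^{\hat d})\le\min_{d\in\mathcal D}\Delta(C^*,C^d)+\epsilon .$$

### 4.2 Uniqueness and resilience

Following [1], $d$ is *$(\eta,\epsilon_0)$-unique* if $C^d$ is unique and every $C$ with $\operatorname{COST}(d,C)<\operatorname{COST}(d,C^d)+\eta$ satisfies $\Delta(C,C^d)<\epsilon_0$.

Throughout, $p\ge1$, $0<\epsilon\le1$ and $0<\eta\le\epsilon/10$. A class is *admissible* if it has pseudo-dimension at most $p$ and all its members are $(\eta,\epsilon/20)$-unique.

A distance $d$ is *$\alpha$-resilient* if $C^d$ is the unique optimum for every symmetric $d'$ with $d/\alpha\le d'\le d$. As in [10], $d'$ need not be a metric. By scaling, one may equally use $d\le d'\le\alpha d$.

## 5 Results

Below, $c$, $C_0$ and the constants in $O(\cdot)$ are absolute. All lower bounds assume $\epsilon\le1/400$.

**Theorem 1 (General distances).**

(a) Every admissible class satisfies
$$m_{\mathcal D}(\epsilon,\delta)=O\!\left(\frac{\min\{k,p\}\log n+k+p\log(k/\eta)+\log(1/\delta)}{\epsilon^2}\right).$$

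(b) Let $p\ge2$, $\eta\le\epsilon/540$ and $n\ge(k/\epsilon)^{C_0}$. There is an admissible class of $(2-4k/n)$-resilient metrics on $n$ points, with values in $\{0,\frac13,\frac23,1\}$, such that
$$m_{\mathcal D}(\epsilon,1/10)\ge c\,\frac{\min\{k,p\}\log n}{\epsilon^2}.$$

The two bounds agree up to an absolute constant once $n$ is large in terms of the other parameters. No fixed resilience factor below two improves this rate. Any fixed factor above two restores a bound of the form proved in [1].

**Theorem 2 (The threshold).**

(a) For $0<\xi\le1$, every admissible class of $(2+\xi)$-resilient metrics satisfies
$$m_{\mathcal D}(\epsilon,\delta)=O\!\left(\frac{(k+p)\log\frac{k}{\xi\eta}+\log(1/\delta)}{\epsilon^2}\right).$$

(b) Let $k=p=2$, $0\le\xi\le1/100$, $\eta\le\epsilon/540$ and $n\ge\epsilon^{-C_0}$. There is an admissible class of $(2+\xi)$-resilient metrics on $n$ points such that, reading $1/0$ as $\infty$,
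$$m_{\mathcal D}(\epsilon,1/10)\ge c\,\frac{\log\min\{n,1/\xi\}}{\epsilon^2}.$$

Euclidean geometry also removes the dependence on $n$. The price is that the dependence on $1/\eta$, logarithmic in [1], becomes quadratic.

**Theorem 3 (Euclidean distances).**

(a) Every admissible class of Euclidean distances satisfies
$$m_{\mathcal D}(\epsilon,\delta)=O\!\left(\frac{k\log(k/\epsilon)}{\eta^2}+\frac{p\log(k/\eta)+\log(1/\delta)}{\epsilon^2}\right).$$

(b) For $p=2$, every $k\ge2$ and every $\eta\le c\epsilon$, there is an admissible class of Euclidean distances on a sufficiently large set with $m_{\mathcal D}(\epsilon,1/10)\ge ck/\eta^2$.

The following observation confirms that these costs come from the centers.

**Proposition 4.** In all definitions, replace $\operatorname{COST}$ by
$$\frac1n\sum_{i:\,C_i\neq\emptyset}\frac1{2|C_i|}\sum_{x,y\in C_i}d(x,y)^2,$$
which for Euclidean $d$ is the $k$-means cost with unrestricted centers. Then every admissible class has sample complexity $O((k+p\log(k/\eta)+\log(1/\delta))/\epsilon^2)$.

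## 6 Proof

### 6.1 Plan of attack

1. Bound the sample complexity by a packing number of the induced clusterings.
2. Bound that packing number using the probability that random landmarks describe a clustering.
3. Find suitable landmarks in each of the three settings.
4. Prove a lower bound for classes that induce a cube of clusterings.
5. Realize large cubes by hiding centers.

For the upper bounds, put
$$\epsilon_0=\epsilon/20,\qquad \gamma=\eta/(2\epsilon_0)\le1.$$
We may assume $n\ge k/\epsilon_0$, since otherwise all of $X$ can be labeled within the claimed bounds. Apart from standard probability inequalities, we use one published result.

**Haussler's bound [14].** Let a class of $[0,1]$-valued functions have pseudo-dimension at most $p$, and let $0<\tau\le1$. Under any probability measure, a subset whose pairwise $L_1$ distances exceed $\tau$ has size at most $e(p+1)(2e/\tau)^p$.

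### 6.2 Sufficiency of a small packing

A *packing* is a subset of $\mathcal D$ whose induced clusterings are pairwise more than $11\epsilon_0$ apart. Let $N$ be the largest size of a packing. We learn by minimizing empirical error over a cover, as in [15].

**Lemma 5.** $m_{\mathcal D}(\epsilon,\delta)=O((k+\log N+\log(1/\delta))/\epsilon^2)$.

*Proof.* Since the learner knows $n$, it can simulate $m$ independent uniform draws from its sample. Fix a clustering $C$. Let $P_{ij}=|C_i\cap C_j^*|/n$, let $\hat P$ be the empirical version of $P$, and let $\hat\Delta$ be the empirical version of $\Delta=\Delta(C,C^*)$. Writing $P_i$ for row $i$,
$$\mathbb E|\hat\Delta-\Delta|\le\sum_i\mathbb E\|\hat P_i-P_i\|_2\le\sum_i\sqrt{\frac{|C_i|}{nm}}\le\sqrt{\frac km}.$$
Changing one draw changes $\hat\Delta$ by at most $1/m$. For the stated $m$, McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$, $|\hat\Delta-\Delta|\le4\epsilon_0$ for all members of a maximal packing. Every $C^d$ is within $11\epsilon_0$ of the clustering of some member. The empirically best member therefore has excess error at most $19\epsilon_0$. ∎

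### 6.3 Margins and landmarks

Suppose that $C^d$ is the unique optimum. Then it has no empty cluster, because splitting a point off a larger cluster never increases the cost. Moreover, for any choice of optimal centers $c_1,\dots,c_k$,
$$d(y,c_j)<d(y,c_i)\qquad\text{for all }y\in C^d_j,\ i\ne j.\tag{1}$$
Otherwise moving $y$ would give a second optimum. In particular, $c_i\in C_i^d$.

Fix such centers for each $d$. Call $y\in C_j^d$ *good* if $d(y,c_i)^2-d(y,c_j)^2\ge\gamma$ for all $i\ne j$. The next lemma adapts an argument of Balcan, Blum and Gupta [16].

**Lemma 6.** Fewer than $3\epsilon_0n$ points are not good.

*Proof.* Suppose otherwise, and let cluster $i$ contain $b_i$ points that are not good. Then $\sum_i\lfloor b_i/2\rfloor\ge(3\epsilon_0n-k)/2\ge\epsilon_0n$. Move $\lceil\epsilon_0n\rceil\le2\epsilon_0n$ such points to their second-nearest centers, taking at most half of any cluster. The cost increases by less than $2\epsilon_0\gamma=\eta$.

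Every cluster keeps at least half of its points, so the identity is a best matching. The new clustering is therefore at distance at least $\epsilon_0$ from $C^d$, contradicting uniqueness. ∎

A *decoder* consists of landmarks $x_1,\dots,x_T\in X$ and a function $\phi:[0,1]^T\to[k]$. Write $u_d(y)=(d(y,x_t))_{t\le T}$. The decoder *$\kappa$-decodes* $d$ if the clusters of $C^d$ can be numbered so that, for all but $5\epsilon_0n$ points $y$,
$$\|u-u_d(y)\|_\infty\le\kappa\quad\Longrightarrow\quad y\in C^d_{\phi(u)}.$$

Balcan, Blum and Vempala [17] used random landmarks to list the plausible clusterings for a single similarity function. The next lemma combines that idea with pseudo-dimension.

**Lemma 7.** Suppose that a random decoder with $T$ landmarks, whose law does not depend on $d$, $\kappa$-decodes each $d\in\mathcal D$ with probability at least $\theta$. If $\kappa\le 1$, then
$$\log N\le\log\frac1\theta+O\!\left(p\log\frac{T}{\kappa\epsilon_0}\right).$$

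*Proof.* By averaging, some fixed decoder decodes at least $\theta N$ members of a largest packing. Let $\mu$ be the law of $(y,x_t)$ for uniform $y\in X$ and $t\in[T]$.

Suppose two of these members satisfy $\|d-d'\|_{L_1(\mu)}\le\kappa\epsilon_0/T$. By Markov's inequality, $\|u_d(y)-u_{d'}(y)\|_\infty\le\kappa$ for all but $\epsilon_0n$ points. Outside a set of at most $11\epsilon_0n$ points, both clusterings then give $y$ the label $\phi(u_{d'}(y))$. This is impossible in a packing. So these members are separated in $L_1(\mu)$, and Haussler's bound applies. ∎

### 6.4 Upper bounds

**Proof of Theorem 1(a).** Draw $k$ independent uniform landmarks and let $\phi=\arg\min$. With probability $n^{-k}$ they are the optimal centers, in order. Each good point is then closer to its own landmark than to any other by at least $\gamma/2$. Lemmas 6 and 7, with $\kappa=\gamma/5$, give
$$\log N\le k\log n+O(p\log(k/\eta)).$$

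For a second bound, use the uniform measure on $X\times X$. If $\|d-d'\|_1\le\eta/(5n^2)$, then $\|d-d'\|_\infty\le\eta/5$, so the two costs of any clustering differ by at most $2\eta/5$. Hence $C^{d'}$ is within $4\eta/5$ of optimal for $d$, and $\Delta(C^d,C^{d'})<\epsilon_0$. Haussler's bound gives $\log N=O(p\log(n/\eta))$. Apply Lemma 5 with the smaller of the two bounds. ∎

**Proof of Proposition 4.** For a clustering $C$, put $w_i=|C_i|/n$ and $\tau_i=n^{-2}\sum_{x,y\in C_i}|d(x,y)-d'(x,y)|$. Passing from $d$ to $d'$ changes the contribution of cluster $i$ by at most $\min\{w_i/2,\tau_i/w_i\}\le\sqrt{\tau_i/2}$. The total change is thus at most $\sqrt{k\|d-d'\|_1/2}$, which is below $\eta/2$ when $\|d-d'\|_1\le\eta^2/(4k)$. Conclude as above, using uniqueness, Haussler's bound and Lemma 5. ∎

For Theorem 2, we show that a permitted perturbation can make any point near the middle of a large cluster its center. The true center can then be replaced by a sampled landmark.

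Let $d$ be an $\alpha$-resilient metric, with $\alpha=2+\xi$. Write $C_i=C_i^d$, and let $\rho(y)$ be the distance from $y$ to its own center. Put $\beta=\xi\epsilon_0/2$. The *core* of $C_i$ consists of its $\lceil\beta|C_i|\rceil$ points of smallest $\rho$, with ties broken arbitrarily.

**Lemma 8.** If $|C_i|\ge100/\xi$, $x$ is in the core of $C_i$, and $y\notin C_i$, then $d(x,y)>\alpha\rho(y)$.

*Proof.* Obtain $d'$ by dividing every distance involving $x$ by $\alpha$. We first show that $x$ is an optimal center of $C_i$ under $d'$. Put
$$s=|C_i|,\qquad Q=\sum_{z\in C_i}\rho(z)^2,\qquad V=\sum_{z\in C_i}d(x,z)^2.$$
At least $(1-\beta)s$ points of $C_i$ have $\rho(z)\ge\rho(x)$, so $s\rho(x)^2\le Q/(1-\beta)$. The triangle and Minkowski inequalities give
$$\sqrt V\le\sqrt Q+\sqrt s\,\rho(x)\le(2+\beta)\sqrt Q.$$
Under $d'$, the center $x$ therefore has cost $V/\alpha^2\le(1-\xi/6)Q$.

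Suppose that some $v\ne x$ is strictly better. Then $A=\sum_{z\in C_i\setminus\{x\}}d(v,z)^2<(1-\xi/6)Q$. The same two inequalities give
$$\sqrt{s-1}\;d(v,x)\le\sqrt A+\sqrt V\le4\sqrt Q.$$
Since $c_i$ is optimal under $d$,
$$Q\le A+d(v,x)^2<\Big(1-\frac\xi6+\frac{16}{s-1}\Big)Q\le Q,$$
a contradiction.

By resilience, $C^d$ is the unique optimum under $d'$. For $j\ne i$, every optimal center of $C_j$ under $d'$ lies in $C_j$, by (1). Distances within $C_j$ are unchanged, so $c_j$ remains optimal. Applying (1) to $d'$ gives $\rho(y)<d(x,y)/\alpha$. ∎

**Proof of Theorem 2(a).** If $n<100k/(\xi\epsilon_0^2)$, Theorem 1(a) already gives the claim. Otherwise, call a cluster *large* if it has at least $\epsilon_0n/k$ points. Large clusters have at least $100/(\xi\epsilon_0)$ points, so Lemma 8 applies to them. Their cores contain at most $\epsilon_0n$ points in total. The remaining clusters also contain at most $\epsilon_0n$ points in total.

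Draw $k$ independent uniform landmarks and a uniform $k'\in[k]$, and let $\phi(u)=\arg\min_{t\le k'}u_t$. Number the large clusters first. With probability at least $\theta=k^{-1}(\beta\epsilon_0/k)^k$, the number $k'$ equals the number of large clusters and $x_i$ lies in the core of $C_i$ for every $i\le k'$.

On this event, let $y$ be a good point of a large cluster $C_j$, outside its core. Let $i\le k'$ with $i\ne j$. By Lemma 8,
$$d(y,x_j)\le2\rho(y)<\frac2\alpha\,d(y,x_i).$$
Also $\rho(x_i)\le d(x_i,c_j)\le d(x_i,y)+\rho(y)\le\frac32d(y,x_i)$, and therefore
$$\gamma\le d(y,c_i)\le d(y,x_i)+\rho(x_i)\le3\,d(y,x_i).$$
Together these give $d(y,x_i)-d(y,x_j)\ge\xi\gamma/9$.

At most $5\epsilon_0n$ points were excluded, so the decoder $\kappa$-decodes $d$ with $\kappa=\xi\gamma/20$. Lemma 7 gives $\log N=O((k+p)\log(k/(\xi\eta)))$, and Lemma 5 finishes the proof. ∎

**Proof of Theorem 3(a).** The decoder will guess a run of the multiclass perceptron [18]. Fix $o\in X$. For a given $d$, choose its embedding so that $\psi(o)=0$, and put
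$$\tilde\psi(y)=(\psi(y),1),\qquad w_i=(2\psi(c_i),-\|\psi(c_i)\|^2).$$
Then $\|\tilde\psi(y)\|^2\le2$, $\sum_i\|w_i\|^2\le5k$, and $\langle w_i,\tilde\psi(y)\rangle=\|\psi(y)\|^2-d(y,c_i)^2$.

Start from $W_1=\dots=W_k=0$. Call a triple $(x,i,j)$ *valid* if $x\in C_i^d$ is good, $j\ne i$, and $\langle W_i-W_j,\tilde\psi(x)\rangle\le1$. The corresponding update adds $\tilde\psi(x)$ to $W_i$ and subtracts it from $W_j$. It raises $\sum_i\|W_i\|^2$ by at most $6$ and $\sum_i\langle W_i,w_i\rangle$ by at least $\gamma$. After $t$ valid updates, $t\gamma\le\sqrt{30kt}$. So no run has more than $T=\lceil30k/\gamma^2\rceil$ valid updates.

Draw $T$ independent uniform triples $(x_t,i_t,j_t)$. As long as more than $\epsilon_0n$ points belong to valid triples, the next triple is valid with probability at least $\epsilon_0/k^2$. Hence, with probability at least $(\epsilon_0/k^2)^T$, some prefix of length $t_0\le T$ is a valid run after which at most $\epsilon_0n$ such points remain. For all but $4\epsilon_0n$ points, the score of the correct cluster then exceeds every other score by more than $1$.

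With $a_{it}=\mathbf 1[i=i_t]-\mathbf 1[i=j_t]$, the scores are
$$\langle W_i,\tilde\psi(y)\rangle=b_i+\frac12\sum_{t\le t_0}a_{it}\big(d(y,o)^2-d(y,x_t)^2\big),$$
where $b_i=\sum_{t\le t_0}a_{it}(1+d(x_t,o)^2/2)\in[-2T,2T]$.

The decoder uses the landmarks $o,x_1,\dots,x_T$. It guesses $t_0$ uniformly from $\{0,\dots,T\}$ and each $b_i$ uniformly from $\frac14\mathbb Z\cap[-2T,2T]$, and it returns the label of largest score. Its law does not depend on $d$. Rounding $b_i$ to the nearest grid point changes a score by at most $1/8$. So does changing the distances by at most $\kappa=1/(16T)$. Lemma 7 therefore applies with
$$\theta=(\epsilon_0/k^2)^T(T+1)^{-1}(16T+1)^{-k},$$
and gives $\log N=O(T\log(k/\epsilon)+p\log(k/\eta))$. Since $T=O(k\epsilon^2/\eta^2)$, Lemma 5 gives the claim. ∎

### 6.5 Reduction from binary classification

Put $K=\lfloor k/2\rfloor$, and form the pairs of labels $\{2j-1,2j\}$ for $j\le K$. An *$L$-cube* is a family of clusterings $C^a$, $a\in\{0,1\}^L$, of the following form.

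The set $X$ consists of *anchors* $A_1,\dots,A_k$, with $A_i\subseteq C_i^a$ for every $a$, and $M$ *moving points*. Each moving point is attached to one pair of labels and to one bit of $a$. The two values of that bit give it the two labels of its pair. We require that:

- $M\ge n/20$;
- each bit has at most $2M/L$ moving points;
- each anchor of a pair has at least twice as many points as the pair has moving points.

The next lemma is Assouad's argument, with the anchors used to fix the matching of clusters.

**Lemma 9.** Suppose $\mathcal D$ induces an $L$-cube, $\epsilon\le1/400$, and $n\ge C_1L/\epsilon^3$ for a sufficiently large absolute constant $C_1$. Then $m_{\mathcal D}(\epsilon,1/10)\ge cL/\epsilon^2$, even if the learner may output any clustering.

*Proof.* Put $\tau=100\epsilon\le1/4$, and suppose $m\le L/(256\tau^2)$. Draw $a$ uniformly. Form $C^*$ from $C^a$ by switching each moving point to the other label of its pair, independently with probability $\frac12-\tau$. We reveal the actual labels of the sample, which only helps the learner.

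We first convert the output $\hat C$ into a labeling $\lambda$, without using $C^*$. Label the anchors correctly. If two distinct clusters of $\hat C$ contain strict majorities of $A_{2j-1}$ and $A_{2j}$, give the moving points of pair $j$ in those clusters the corresponding labels. Give all other moving points of pair $j$ the label $2j-1$.

Consider any matching of $\hat C$ to $C^*$. If it labels strict majorities of both anchors of pair $j$ correctly, then, on the points of that pair, $\lambda$ is correct wherever the matching is. Otherwise the matching errs on at least half an anchor, which is at least the number of moving points of the pair. So $\lambda$ makes at most $n\Delta(\hat C,C^*)$ errors.

Let $Z$ be the fraction of moving points on which $\lambda$ and $C^a$ differ. Condition on the sampled points. Let $m_\ell$ of them be attached to bit $\ell$, and let $v_\ell\le2/L$ be that bit's share of the moving points. Each such sample contributes Kullback–Leibler divergence at most $16\tau^2$ between the two values of the bit. The inequalities of Pinsker and Jensen give
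$$\mathbb EZ\ge\frac12\Big(1-\sum_\ell v_\ell\sqrt{8\tau^2m_\ell}\Big)\ge\frac12\Big(1-\sqrt{16\tau^2m/L}\Big)\ge\frac38.$$
Thus $Z\ge1/4$ with probability at least $1/6$.

Now condition on $a$, the labeled sample and $\lambda$, with $Z\ge1/4$. Consider the number of errors of $\lambda$ minus that of $C^a$. Each unsampled point on which they differ contributes an independent sign of mean $2\tau$. By Chebyshev's inequality, with probability at least $3/4$ this difference is at least
$$2\tau(M/4-m)-m-2\sqrt M\ \ge\ \tau M/4,$$
where we used the lower bound on $n$. The excess error is then at least $\tau/80>\epsilon$. The learner fails with probability at least $1/8$ on average, and hence does so on some fixed target. ∎

The following lemma keeps the pseudo-dimension small in both constructions.

**Lemma 10.** Let a class be indexed by tuples $a=(a^{1},\dots,a^{g})$. Suppose each point has at most one associated event, of the form "$a^j$ equals a specified value". Suppose also that $d_a(x,y)$ is determined by $x$, $y$ and which of their events occur. Then the class has pseudo-dimension at most $3g-1$.

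*Proof.* Any $3g$ pairs involve at most $6g$ events. If $e_j$ of these concern $a^j$, the class has at most $\prod_j(e_j+1)\le7^g<2^{3g}$ restrictions to the pairs. ∎

### 6.6 Hiding centers in a metric

Take a clustering $C$ whose clusters have $s$ or $s+1$ points, where $s=\lfloor n/k\rfloor\ge8$. Choose a *hub* $H_i\subseteq C_i$ of $h$ points in each cluster, and call all other points *ordinary*. For $x\ne y$, set
$$D(x,y)=\begin{cases}
0&\text{if both lie in the same hub},\\
1&\text{if one lies in }H_i\text{ and the other in }C_i\setminus H_i\text{, for some }i,\\
2&\text{if both are ordinary},\\
3&\text{otherwise.}
\end{cases}$$
Points of one hub have identical distances to all points, and two steps of length $1$ end at distance $0$ or $2$. So $D$ is a metric. We use $d=D/3$. Distances between ordinary points carry no information about $C$.

**Lemma 11.**

(i) Every clustering $C'$ satisfies $\operatorname{COST}(d,C')\ge\operatorname{COST}(d,C)+\Delta(C,C')/27$.

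(ii) If $h=1$, then $d$ is $(2-4k/n)$-resilient.

(iii) If $k=2$, $0\le\xi\le1/100$ and $h\ge5+5\xi n$, then $d$ is $(2+\xi)$-resilient.

*Proof.* We compute unnormalized costs using $D$.

(i) Fix $k$ optimal centers for $C'$, counted with multiplicity, and suppose that $q$ hubs contain none of them. Then at most $q$ centers are ordinary, and at most $q$ hubs contain more than one center. Whenever $H_i$ contains exactly one center, match that center's cluster to $C_i$. Let $b$ be the total number of misclassified points in these $C_i$. Then
$$n\Delta(C,C')\le b+2q(s+1).$$

Compare the cost of each point with its cost at its own hub. The $b$ points, and all points in the $q$ clusters whose hubs have no center, pay at least $1$ more. No other point pays less. The only exceptions are the ordinary centers themselves, each of which saves at most $1$. Since $s\ge8$, the total excess is at least
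$$b+qs-2q\ge n\Delta(C,C')/3.$$
Dividing by $9n$ proves (i).

For (ii) and (iii), let $D\le D'\le\alpha D$. Since $\alpha<3$, centers chosen one from each hub induce $C$ with no ties. It suffices to show that no other choice of centers is optimal under $D'$.

(ii) Suppose $q\ge1$ hubs are omitted, and compare with using all hubs. Consider an ordinary point that is not a center. If its hub is retained, that hub is still its nearest center. If its hub is omitted, it pays at least $4$ in place of at most $\alpha^2$. Allowing for at most $q$ ordinary centers, the excess is at least
$$q(s-1)(4-\alpha^2)-4q\ \ge\ q\cdot\frac n{2k}\cdot\frac{12k}n-4q\ >\ 0.$$

(iii) One center in each hub costs at most $\alpha^2(n-2h)$. Note that $\alpha^2\le4+5\xi$. There are three other cases.

- *Both centers lie in one hub.* The other cluster pays at least $9s>\alpha^2(n-2h)$.
- *Both centers are ordinary.* The cost is at least $4(n-2h-2)+2h>\alpha^2(n-2h)$.
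- *One center lies in a hub and the other, $x$, is ordinary.* Replace $x$ by a point of the unused hub. That hub saves at least $h$. The point $x$ loses less than $5$, and every other ordinary point loses at most $\alpha^2-4\le5\xi$. The cost strictly decreases. ∎

**Proof of Theorems 1(b) and 2(b).** Take $h=1$ for the first theorem and $h=\lceil5+5\xi n\rceil$ for the second. Put
$$g=\min\Big\{K,\Big\lfloor\frac{p+1}3\Big\rfloor\Big\},\qquad B=\Big\lfloor\log_2\frac n{2kh}\Big\rfloor,\qquad w=\Big\lfloor\frac s{5B}\Big\rfloor.$$
Divide the $K$ pairs of labels as evenly as possible into $g$ groups. If $k$ is odd, put the last label in the first group. Group $j$ has a parameter $a^j\in\{0,1\}^B$.

For each pair of labels and each of the $B$ bits of its group, create two blocks of $w$ moving points. The bit decides which block receives which label. Fill the clusters with anchors so that they have $s$ or $s+1$ points each, and $n$ in total.

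Every anchor has at least $4s/5\ge4Bw$ points, and $M=2KBw\ge n/20$. Each group has at most $2K/g$ pairs. So this is a $gB$-cube.

In each anchor $A_i$, reserve $2^B$ disjoint sets of $h$ points, one for each value of its group's parameter. They fit because $h2^B\le n/(2k)\le4s/5$. Let $d_a$ be the metric defined above for the clustering $C^a$, with the reserved sets selected by $a$ as hubs.

Associate with each reserved point the event that it is selected. If a point of $A_i$ is selected, this event determines $C_i^a$, and hence all distances from that point. Distinct unselected points are always at distance $2/3$. Lemma 10 therefore gives pseudo-dimension at most $3g-1\le p$.

By Lemma 11, $d_a$ induces $C^a$, is $(\epsilon/540,\epsilon/20)$-unique, and has the required resilience. For large $C_0$, Lemma 9 applies and gives the lower bound $\Omega(gB/\epsilon^2)$. In Theorem 1(b), $gB=\Omega(\min\{k,p\}\log n)$. In Theorem 2(b), $g=1$ and $B=\Omega(\log\min\{n,1/\xi\})$. ∎

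### 6.7 Hiding centers in Euclidean space

**Proof of Theorem 3(b).** Put
$$B=\Big\lfloor\frac1{10}\Big(\frac\epsilon{720\eta}\Big)^2\Big\rfloor,\qquad\nu=\frac1{\sqrt{10B}}.$$
For small $c$ we have $\nu\le1/24$. Let $w\ge\max\{2^{KB},C_1/\epsilon^3\}$ be an integer, and put $G=10Bw$.

*The class.* Each pair of labels has a *component* of $G$ points, consisting of $10B$ blocks of $w$ coincident points at orthonormal vectors $e_1,\dots,e_{10B}$. Each of its two anchors consists of $4B$ blocks. The other $2B$ blocks form $B$ couples, and a separate bit assigns the two labels within each couple. If $k$ is odd, the last anchor is an additional component of $G/2$ points at the origin. This is a $KB$-cube.

Given $a\in\{0,1\}^{KB}$, encode the labels of the blocks in a component by signs $\sigma_1,\dots,\sigma_{10B}$. The vector $u=\nu\sum_r\sigma_re_r$ has norm one. Move one point of the positive anchor to $u/2$ and one point of the negative anchor to $-u/2$, and call them hubs. Do this in each of the $K$ components, using different points for different $a$.

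Place the components in mutually orthogonal subspaces, and translate each by $\sqrt2$ in a further orthogonal direction of its own. The squared distances are as follows.

| Pair of points | Squared distance |
|---|---|
| Block point and its own hub | $5/4-\nu$ |
| Block point and the opposite hub | $5/4+\nu$ |
| Different blocks of one component | $2$ |
| The two hubs of one component | $1$ |
| Different components | between $4$ and $6$ |

Let $d_a$ be this distance divided by $\sqrt6$. Lemma 10 with $g=1$ shows that the class has pseudo-dimension at most $2$.

*Uniqueness.* Fix a clustering $C'$ and its $k$ centers. A point's *excess* is its cost under $C'$ minus its cost at its own hub, before scaling. In the additional component the reference cost is zero. A component's *quota* is two centers, or one for the additional component. There are three kinds of components.

- A *regular* component contains exactly its two hubs as centers, or exactly one center in the case of the additional component. Match the clusters of these centers to the corresponding clusters of $C^a$. Each misclassified point of the component has excess at least $2\nu$, and the others have excess zero.
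- A *rich* component contains more centers than its quota. Negative excess occurs only in a block containing a center, and such a block saves at most $5w/4$. The component's excess is thus at least $-4w$ for each center above the quota.
- Any other component is *poor*. If it has hubs, then one of them is not a center, and at most two blocks contain centers. Outside those blocks, every point in that hub's cluster has excess at least $2\nu$. The component's excess is at least $2\nu(G/2-2w)-5w/2\ge\nu G-4w$. This bound also holds for an additional component with no center.

Let $q$ be the number of poor components, and $b$ the number of misclassified points in regular components. The quotas sum to $k$, so at most $2q$ centers are above quota, and at most $2q$ components are rich. Hence $n\Delta(C',C^a)\le b+3qG$. Since $\nu G=w/\nu\ge24w$, the total excess is at least
$$2\nu b+q(\nu G-12w)\ \ge\ 2\nu b+\frac{q\nu G}2\ \ge\ \frac\nu6\,n\,\Delta(C',C^a).$$
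After scaling,
$$\operatorname{COST}(d_a,C')-\operatorname{COST}(d_a,C^a)\ge\frac\nu{36}\,\Delta(C',C^a).$$
Thus $d_a$ induces $C^a$, and it is $(\eta,\epsilon/20)$-unique because $\eta\le\nu\epsilon/720$. Lemma 9 gives the lower bound $\Omega(KB/\epsilon^2)=\Omega(k/\eta^2)$. ∎

## 7 Conclusions and Future Work

When centers are data points, pseudo-dimension on pairs and uniqueness do not bound the expert's workload independently of the size of the data set. For large $n$, the worst case is $\Theta(\min\{k,p\}\log n/\epsilon^2)$. Resilience removes the dependence on $n$ exactly when its factor exceeds two. Euclidean structure also removes it, at the cost of a term $k/\eta^2$ that is tight up to a logarithm. All our lower bounds hold even for learners that may output clusterings outside the class.

Three questions remain open.

- At resilience exactly two, our lower bound treats $k=2$. Does the factor $\min\{k,p\}$ persist there?
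- Lemma 8 uses a perturbation that need not be a metric. Is the threshold still two under the weaker assumption of resilience to metric perturbations [11]?
- Our learners search a packing that may be exponentially large. For which classes can they be made efficient?
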